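\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\J}{\mathcal J}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf Elephant Memory Selects the Leader in Stochastic Linear-Quadratic Games with Small Effort Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper studies an $N$-player stochastic linear-quadratic differential game in which each control acts on the drift and the diffusion only through its elephant memory, a weighted integral of its whole past. The players move simultaneously and cannot commit. The kernel of player $i$ is a regular perturbation of the fractional kernel of order $\alpha_i$, with $1/2<\alpha_1<\dots<\alpha_N$. Current effort carries a small cost, of the same order for all players. Consider also the feedback Stackelberg game in which the players choose their memories directly, in the order $N,\dots,1$, and assume that its Riccati system has a regular solution on the horizon. We prove that, for small effort costs, the simultaneous game has exactly one subgame-perfect equilibrium in continuous linear feedbacks. As the effort costs vanish, its state, memories and costs converge to those of the Stackelberg game, after every history. Thus the player with the smoother memory becomes the leader. Under the standard convexity conditions, the assumption is also necessary for the existence of such equilibria with bounded values. An advertising problem illustrates the result.

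\section{Introduction}

A Stackelberg game \cite{St} begins by naming a leader. In the stochastic linear-quadratic setting two solution concepts are widely used. The open-loop solution, studied by Yong \cite{Y}, lets the leader commit to a control for the whole horizon. The feedback solution of Simaan and Cruz \cite{SC} and Ba\c{s}ar and Haurie \cite{BH} is time-consistent and lets the leader move first at each instant; see also Bensoussan et al.\ \cite{B}. L\"u, Ma and Wang \cite{LMW} recently derived its Riccati system from time-inconsistent control and proved global solvability in several cases. In all these works the order of moves is a rule of the game. One would like to know what feature of the dynamics can produce such an order.

Memory is a natural candidate. Control with elephant memory, that is, with dependence on the entire past, was considered by Agram and \O ksendal \cite{AO}. Feedback theories for a single controller of a stochastic Volterra equation are given in \cite{AMP,HW,WYZ}. Meng and Shi \cite{MS} treated a Stackelberg game with delay. Li and Shi \cite{LS} introduced a leader-follower game with elephant memory, and represented its open-loop solution under algebraic identities between the coefficients, their (A1)--(A3), and under assumed solvability of certain matrix equations. Their model has an unusual feature, which is our starting point: the controls appear only through their memories, even in the costs. A memory cannot be changed at once. It is therefore a partial commitment, and the hierarchy might be a consequence of the model.

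The idea that inertia acts as commitment is known in economics. For deterministic stationary duopolies with adjustment costs, Driskill and McCafferty \cite{DM} showed that Markov equilibria need not tend to the static Nash equilibrium as these costs vanish. Jun and Vives \cite{JV}, the closest work in spirit, related the steady states to Stackelberg-type outcomes. Gardner and Cruz \cite{GC} found that singular perturbation and closed-loop Nash equilibrium do not commute. Separated time scales also lead to Stackelberg points in learning algorithms \cite{FCR,R}, where the adjustment rules are prescribed. We know of no result that derives the feedback Stackelberg equilibrium of a stochastic differential game from simultaneous equilibrium play with memory. Our contributions are as follows.

(1) We remove the order of moves, give each player one memory kernel of order $\alpha_i>1/2$, and charge $\ep_i|u^i|^2$ for current effort. Subgame-perfect equilibria in continuous linear feedbacks are characterized by a kernel Riccati system, and there is at most one (Theorem \ref{riccati}). No identities between the coefficients are needed, and the weights may be indefinite.

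(2) Suppose that the speeds $\omega_i=\ep_i^{-1/(2\alpha_i)}$ tend to infinity and separate, and that the corresponding feedback Stackelberg Riccati system has a regular solution on $[0,T]$. Then the equilibrium exists on $[0,T]$ and converges to the $N$-level feedback Stackelberg equilibrium (Theorem \ref{main}). For comparable effort costs and distinct $\alpha_i$, the hierarchy is the order of the $\alpha_i$.

(3) Under the standard convexity conditions, the solvability assumption is necessary for equilibria with bounded values (Theorem \ref{converse}). Under the same conditions, the limit of the two-player open-loop Stackelberg solution does not depend on the kernels (Proposition \ref{open}).

(4) In an advertising problem, an arbitrarily small difference between two memory orders yields an advantage whose limiting size does not depend on that difference.

Fractional memories have no finite-dimensional realization and relax only algebraically, so Tikhonov's theorem does not apply. We instead write subgame perfection as a coupled triangular factorization of the players' Hessians. We construct an approximate solution and show that the linearized problem is the identity plus an asymptotically nilpotent map. For a single Hessian we use the factorization method of Gohberg and Kre\u{\i}n \cite{GK}, with decay estimates in the spirit of Jaffard \cite{J}.

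Section 2 states the problem. Section 3 treats fixed effort costs, and Section 4 proves the limit theorem. Section 5 contains the application, and Section 6 concludes.

\section{Problem statement and preliminaries}

Let $W$ be a one-dimensional Brownian motion, and let $L^2_{\mathcal F}$ denote the square-integrable processes that are progressively measurable for its augmented filtration. The state takes values in a real separable Hilbert space $\HH$, for instance $\R^n$. Player $i\in\{1,\dots,N\}$ has a control $u^i$ with values in $\R^{k_i}$. Put $k=\sum k_i$, and let $E_i$ be the orthogonal projection of $\R^k$ onto its $i$th block. The elephant memory of $u^i$ is
\[
v^i(t)=(K_iu^i)(t)=\int_0^t\kappa_i(t,s)u^i(s)\,ds .
\]

An \emph{initial triple} $(\tau,\xi,h)$ consists of $\tau\in[0,T)$, $\xi\in\HH$ and a history $h\in L^2(0,\tau;\R^k)$. With $y=(x,v)$, the state equation and the costs are
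\begin{equation}\label{state}
dx(t)=A(t)y(t)\,dt+D(t)y(t)\,dW(t),\qquad x(\tau)=\xi,\qquad u|_{(0,\tau)}=h,
\end{equation}
\begin{equation}\label{cost}
J_i=\E\Big\{\int_\tau^T\big[\la L_i(t)y(t),y(t)\ra+\ep_i|u^i(t)|^2\big]dt+\la G_ix(T),x(T)\ra\Big\},\qquad \ep_i>0.
\end{equation}
Costs of the type used in \cite{LS} correspond to $\ep_i=0$. Let $\mathscr I^\alpha$ be the fractional integral, with kernel $(t-s)^{\alpha-1}/\Gamma(\alpha)$. We assume throughout:

\medskip\noindent
{\bf (H1)} The bounded operators $A(t),D(t),L_i(t),G_i$ are deterministic and norm-continuous in $t$, and $L_i(t),G_i$ are self-adjoint. Moreover $K_i=\mathscr I^{\alpha_i}(I+n_i)$, where $\alpha_i>1/2$ and $n_i$ is a Volterra operator whose kernel is continuous on $\{0\le s\le t\le T\}$.

\begin{Remark}
The inequality $\alpha_i>1/2$ says that $v^i(t)$ is a continuous functional of the $L^2$ history. (H1) covers every kernel $(t-s)^{\alpha-1}\vartheta(t,s)/\Gamma(\alpha)$ with $\vartheta$ smooth and $\vartheta(s,s)=I$: take for $n(\cdot,s)$ the fractional derivative of order $\alpha$ of $(\cdot-s)^{\alpha-1}(\vartheta(\cdot,s)-I)/\Gamma(\alpha)$. Cumulative, exponential, gamma and power kernels are included.

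Elephant memory of an $\R^n$-valued state, $\int_0^t\varkappa(t,s)x(s)ds$, is also included if $s\mapsto\varkappa(\cdot,s)$ is continuous into $H^1(0,T)$. Adjoin the $H^1$-valued component $\int_0^t\varkappa(\cdot,s)x(s)ds$ to the state and evaluate it at $t$.
\end{Remark}

Let $\mathbb T_t=\{\circ\}\cup[0,t]$, with unit mass at the extra point $\circ$ and Lebesgue measure on $[0,t]$. We regard $z=(x,u)$ as a function, with $z(\circ)=x$ and $z(s)=u(s)$. A \emph{linear feedback} is a deterministic norm-continuous kernel $F(t,s)$, $s\in\mathbb T_t$. It prescribes the effort
\[
F(t)z=\int_{\mathbb T_t}F(t,s)z(s)\,ds=F(t,\circ)x+\int_0^tF(t,s)u(s)\,ds .
\]
We call $e=u-Fz$ the \emph{deviation}. By Picard iteration, each $e\in L^2_{\mathcal F}$ determines a unique solution $(x,u)$ of \eqref{state}. The deviations with $e=E_ie$ describe all controls $u^i\in L^2_{\mathcal F}$ of player $i$ when the others follow $F$.

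\begin{mydef}
A linear feedback $F$ is an \emph{equilibrium} if, for every initial triple and every $i$, the deviation $e=0$ minimizes $J_i$ among all $e=E_ie\in L^2_{\mathcal F}$.
\end{mydef}

Next we describe the feedback Stackelberg game in which $v^i$ is itself the control and there is no effort cost. For self-adjoint $P$ put
\begin{align*}
H_i(t,P;x,v)&=\la L_iy,y\ra+2\la Px,Ay\ra+\la PDy,Dy\ra\\
&=\la R_i(t,P)v,v\ra+2\la S_i(t,P)x,v\ra+\la Q_i(t,P)x,x\ra .
\end{align*}
Given $(t,P_1,\dots,P_N)$ and $x$, consider the static game with costs $H_i(t,P_i;x,\cdot)$ in which player $N$ moves first and player $1$ last. We call $(t,P_1,\dots,P_N)$ \emph{regular} if there is a block upper triangular matrix $\Lambda$, with identity diagonal blocks and block columns $\Lambda_i$, such that
\begin{equation}\label{Lambda}
\Xi_i:=\Lambda_i^\top R_i\Lambda_i>0,\qquad \Lambda_i^\top R_i\Lambda_j=0\quad(i<j).
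\end{equation}
Here $\Lambda_i$ is the change of $v$ when player $i$ changes $v^i$ and the later movers react. Regularity says that each step of backward induction is strictly convex, and \eqref{Lambda} determines $\Lambda_1,\Lambda_2,\dots$ successively.

Let $M$ have block rows $\Lambda_i^\top R_i$. Then $M\Lambda$ is block triangular with diagonal blocks $\Xi_i$, so $M$ is invertible. The outcome of the static game is $v=\Theta x$, where $\Theta$ is the unique solution of
\begin{equation}\label{Theta}
\Lambda_i^\top(R_i\Theta+S_i)=0,\qquad i=1,\dots,N.
\end{equation}
The regular set is open, and on it $\Theta$ is continuous and locally Lipschitz in $P$. The feedback Stackelberg equilibrium is $v=\Theta(t,\bar P(t))x$, where
\begin{equation}\label{limit}
-\la\dot{\bar P}_ix,x\ra=H_i\big(t,\bar P_i;x,\Theta(t,\bar P)x\big)\quad(x\in\HH),\qquad \bar P_i(T)=G_i .
\end{equation}
By It\^o's formula its costs are $\la\bar P_i(\tau)\xi,\xi\ra$. In the two-player setting of \cite{LMW}, this is their system (1.14) with the labels of the players exchanged.

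\section{Equilibrium problem for fixed effort costs}

Write $y(t)=\kappa(t)z$, where $\kappa(t,\circ)x=(x,0)$ and $\kappa(t,s)u=(0,(\kappa_i(t,s)u^i)_i)$. For $s,r\in\mathbb T_t$ we introduce the system
\begin{equation}\label{lyap}
\begin{aligned}
\Pi_i(t,s,r)=G_i\one_{\{s=r=\circ\}}+\int_t^T\Big\{&\kappa_s^*(L_i+D^*\Pi_i^{\circ\circ}D)\kappa_r+\Pi_i^{s\circ}A\kappa_r+\kappa_s^*A^*\Pi_i^{\circ r}\\
&+\Pi_i^{s\sigma}F_r+F_s^*\Pi_i^{\sigma r}+\ep_iF_s^*E_iF_r\Big\}d\sigma,
\end{aligned}
\end{equation}
\begin{equation}\label{gain}
F(t,s)=-\sum_j\ep_j^{-1}E_j\Pi_j(t,t,s).
\end{equation}
In the integrand $\kappa_s=\kappa(\sigma,s)$, $F_s=F(\sigma,s)$ and $\Pi_i^{sr}=\Pi_i(\sigma,s,r)$. Solutions are required to be norm-continuous.

By (H1), the map $s\mapsto\kappa(\cdot,s)\one_{(s,T)}$ is continuous into $L^2(0,T)$. In particular these functions are uniformly square integrable. The contraction principle in the supremum norm therefore solves \eqref{lyap}--\eqref{gain} backward from any time $t_0$, on an interval whose length depends only on the data and on a bound for $\Pi(t_0,\cdot,\cdot)$. Hence there is a unique maximal solution, and it is defined on all of $[0,T]$ if it is bounded. For a given $F$, the linear equation \eqref{lyap} is uniquely solvable on $[0,T]$. In both cases $\Pi_i(t,s,r)^*=\Pi_i(t,r,s)$.

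We set
\begin{gather*}
V_i(t;z)=\iint_{\mathbb T_t^2}\la\Pi_i(t,s,r)z(r),z(s)\ra\,dr\,ds,\qquad P_i(t)=\Pi_i(t,\circ,\circ),\\
p_i(t)u=\int_0^t\Pi_i(t,\circ,s)u(s)\,ds,\qquad q_i(t,s)=\Pi_i(t,t,s)+\ep_iE_iF(t,s).
\end{gather*}

\begin{mythm}\label{riccati}
Let (H1) hold. An equilibrium exists if and only if \eqref{lyap}--\eqref{gain} has a solution on $[0,T]$. It is then unique and given by \eqref{gain}, and its costs are $V_i(\tau;(\xi,h))$.
\end{mythm}

\begin{proof}
Let $F$ be any linear feedback and let $\Pi_i$ solve \eqref{lyap}. For a constant $x$ and $u\in L^2(0,T)$, Fubini's theorem shows that $V_i(\cdot;z)$ is absolutely continuous, with
\begin{equation}\label{dV}
\frac{d}{dt}V_i=-H_i(t,P_i;x,v)-2\la p_iu,Ay\ra-\ep_i|u^i|^2+\ep_i|e^i|^2+2\la q_iz,e\ra .
\end{equation}
Along \eqref{state}, It\^o's formula adds the drift $2\la P_ix+p_iu,Ay\ra+\la P_iDy,Dy\ra$ and a martingale. Thus
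\begin{equation}\label{square}
J_i=V_i(\tau;(\xi,h))+\E\int_\tau^T\big[\ep_i|e^i|^2+2\la q_iz,e\ra\big]dt .
\end{equation}
Equation \eqref{gain} means that $E_iq_i=0$ for every $i$, so it implies that $F$ is an equilibrium.

Conversely, let $F$ be an equilibrium. The first variation of \eqref{square} at $e=0$ gives $E_iq_iz=0$ along the equilibrium path. This process is continuous, so it vanishes at $t=\tau$. Since the initial triple is arbitrary, $E_iq_i=0$. Uniqueness follows from uniqueness for \eqref{lyap}--\eqref{gain}.
\end{proof}

From now on $(\Pi,F)$ is the maximal solution, and $t$ lies in its interval of existence. For $z=(x,u)\in\HH\times L^2(0,T)$, with $x$ \emph{constant}, define the deterministic quadratic form
\begin{equation}\label{frozen}
\J_i^t[z]=\la G_ix,x\ra+\int_t^T\big\{H_i(\sigma,P_i;x,v)+2\la p_iu,Ay\ra+\ep_i|u^i|^2\big\}d\sigma .
\end{equation}
Its symmetric bilinear form is $\J_i^t(z,z')$. We call $z$ a \emph{continuation from $t$} if $e=0$ on $(t,T)$. Each $x$ and each history on $(0,t)$ have exactly one continuation.

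\begin{mylem}\label{foc}
If $z$ is a continuation from $t$, then $\J_i^t[z]=V_i(t;z)$. If, in addition, $z'=(0,u')$ vanishes on $(0,t)$ and has deviation $e'=E_ie'$, then $\J_i^t(z,z')=0$.
\end{mylem}

\begin{proof}
Integrating \eqref{dV} gives $\J_i^t[z+cz']=V_i(t;z)+c^2\ep_i\|e'\|^2$ for all $c\in\R$.
\end{proof}

\section{Emergence of the leader and the followers}

We now impose two further conditions.

\medskip\noindent
{\bf (H2)} System \eqref{limit} has a solution on $[0,T]$ with $(t,\bar P(t))$ regular for all $t$.

\medskip\noindent
{\bf (H3)} The vector $\ep$ runs through a sequence along which the speeds $\omega_i=\ep_i^{-1/(2\alpha_i)}$ satisfy $\omega_N\to\infty$ and $\omega_{i+1}/\omega_i\to0$ for $i<N$.

\medskip
Condition (H3) holds if $\alpha_1<\dots<\alpha_N$ and $\ep_i=c_i\epsilon$ with $\epsilon\downarrow0$, whatever the constants $c_i>0$. Below, $\Lambda,\Xi_i,M,\Theta,\bar R_i,\bar S_i$ are evaluated along $\bar P$. Constants $C$ do not depend on $\ep$ or $t$, and $o(1)$ refers to (H3), uniformly in $t$. A norm without a subscript is a Hilbert space norm or an operator norm.

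\subsection*{Normalized controls}

Let $a_i,b_i$ be the causal convolution operators on $L^2(0,T;\R^{k_i})$ with Laplace symbols
\[
\Big(\frac{\omega_i}{\zeta+\omega_i}\Big)^{\alpha_i},\qquad\Big(\frac{\zeta}{\zeta+\omega_i}\Big)^{\alpha_i}.
\]
The kernels of $a_i$ and $b_i-I$ are $\omega_i\mathsf a_i(\omega_ir)$ and $\omega_i\mathsf b_i(\omega_ir)$, $r>0$, where
\[
\mathsf a_i(r)=r^{\alpha_i-1}e^{-r}/\Gamma(\alpha_i),\qquad \mathsf b_i(r)=-\alpha_i\,{}_1F_1(1+\alpha_i;2;-r).
\]
The second formula follows by expanding the symbol in $1/\zeta$. The asymptotics of Kummer's function \cite[\S13.7]{NIST} give $|\mathsf b_i(r)|\le C(1+r)^{-1-\alpha_i}$. From the symbols, $\int\mathsf a_i=1$ and $\int\mathsf b_i=-1$, both operators are contractions, and
\begin{equation}\label{strong}
a_i\to I,\qquad b_i\to0,\qquad b_i^*\to0\qquad\text{strongly}.
\end{equation}
We also have
\begin{equation}\label{coercive}
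\|w\|\le C\big(\|a_iw\|+\|b_iw\|\big).
\end{equation}
Indeed, put $c=\omega_i/(\zeta+\omega_i)$ and expand $1=(c+(1-c))^{2n}$ with an integer $n\ge\alpha_i$. Each term is one of the two symbols times an analytic function on $\operatorname{Re}\zeta>0$, bounded uniformly in $\omega_i$. Such functions define uniformly bounded causal operators.

Define the normalized control $w$ by $b_iw^i=\sqrt{\ep_i}(I+n_i)u^i$. This change of variables is causal and has a causal inverse. Since $\mathscr I^{\alpha_i}b_i=\sqrt{\ep_i}\,a_i$,
\begin{equation}\label{norm}
v^i=a_iw^i,\qquad\sqrt{\ep_i}\,u^i=\tilde b_iw^i,\qquad\tilde b_i=(I+n_i)^{-1}b_i .
\end{equation}
The operator $(I+n_i)^{-1}-I$ is Hilbert--Schmidt and $b_i^*\to0$ strongly. Hence $\tilde b_i-b_i\to0$ in Hilbert--Schmidt norm. Write $a,b,\tilde b$ for the block diagonal operators. From now on we write $z=(x,w)$ and regard $p_i(t)$ as an operator acting on $w$.

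Triangular truncation is unbounded in the operator norm, so we need a stronger one. Fix $\lambda\ge1$, to be chosen later. For a square-integrable matrix kernel $Z$ on $(t,T)^2$ put
\[
\|Z\|_*=\inf\big\{\|\phi\|_{L^1(\R)}+\lambda\|\psi\|_{L^2}:\ \phi,\psi\ge0,\ |Z(\sigma,s)|\le\phi(\sigma-s)+\psi(\sigma,s)\big\}.
\]
For a constant matrix $c$ set $\|c+Z\|_*=|c|+\|Z\|_*$ and $[c+Z]_+=Z\one_{\{\sigma>s\}}$. A kernel is \emph{causal} if $Z=[Z]_+$ and \emph{anticausal} if $[Z]_+=0$.

By Young's inequality this norm is submultiplicative and dominates the operator norm. It is invariant under adjoints and does not increase under truncation. The norms $\|a\|_*$ and $\|b\|_*$ are bounded, and $\|\tilde b-b\|_*=o(1)$. \emph{Constants $C$ will not depend on $\lambda$}, although the terms $o(1)$ may. Causal operators are restricted to $L^2(t,T)$ without change of notation.

\subsection*{An approximate equilibrium}

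\begin{mylem}\label{factor}
There are $\beta>1$ and operators $Y_i=I+\mathsf y_i$, with $\mathsf y_i$ causal, such that
\[
Y_i^*(b_i^*b_i+a_i^*\Xi_ia_i)Y_i=I,\qquad|\mathsf y_i(\sigma,s)|\le C\omega_i\big(1+\omega_i(\sigma-s)\big)^{-\beta},\qquad\|Y_i^{-1}\|_*\le C .
\]
\end{mylem}

\begin{proof}
Drop $i$ and rescale time so that $\omega=1$. The horizon becomes $T'$, and no constant below depends on it. The operator $\mathsf H=b^*b+a^*\Xi a=I+\mathsf h$ is uniformly positive by \eqref{coercive}. The bound on $\mathsf b$ and the fact that $e^{r/2}\mathsf a\in L^2$ give
\[
|\mathsf h(\sigma,r)|\le C(1+|\sigma-r|)^{-1-\alpha}.
\]
Let $\mathsf H_s$ be the compression of $\mathsf H$ to $L^2(s,T')$, and define $\mathsf y(\cdot,s)=-\mathsf H_s^{-1}\mathsf h(\cdot,s)$. Then
\begin{equation}\label{GK}
\mathsf y(\sigma,s)+\mathsf h(\sigma,s)+\int_s^{T'}\mathsf h(\sigma,r)\mathsf y(r,s)\,dr=0,\qquad\sigma>s .
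\end{equation}

Choose $1<\beta<\min_i\alpha_i+1/2$, and put $\chi(r)=(1+\theta(r-s))^\beta$ with $0<\theta<1$. For $\sigma,r>s$,
\[
\Big|\frac{\chi(\sigma)}{\chi(r)}-1\Big|\le C\theta^{1/2}|\sigma-r|^{1/2}+C\frac{\theta^\beta|\sigma-r|^\beta}{\chi(r)} .
\]
Multiply by $|\mathsf h|$. Estimate the first term by Young's inequality and the second in Hilbert--Schmidt norm. This yields
\[
\|\chi\mathsf H_s\chi^{-1}-\mathsf H_s\|\le C(\theta^{1/2}+\theta^{\beta-1/2}).
\]
For a small fixed $\theta$, the operator $\chi\mathsf H_s\chi^{-1}$ thus has a uniformly bounded inverse. Since $\|\chi\mathsf h(\cdot,s)\|\le C$, we get $\|\chi\mathsf y(\cdot,s)\|\le C$. Now use $1+\sigma-s\le(1+|\sigma-r|)(1+r-s)$ and the Cauchy--Schwarz inequality in \eqref{GK}. The pointwise bound follows.

By \eqref{GK}, $\mathsf HY-I$ is anticausal. Then $Y^*\mathsf HY-I$ is anticausal and self-adjoint, so it is zero. Finally, $Y$ is invertible because $\mathsf y$ is a bounded Volterra kernel, and $Y^{-1}=Y^*\mathsf H$.
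\end{proof}

Put $g_i=a_iY_i$. By the lemma, $|g_i(\sigma,s)|\le\gamma_i(\sigma-s)$, where $\gamma_i(r)=\omega_i\gamma(\omega_ir)$ for a fixed $\gamma\in L^1\cap L^2(0,\infty)$. We also write $\gamma_i$ for the corresponding convolution operator.

\begin{mylem}\label{scales}
Let $j<m$.

{\rm(i)} For every continuous matrix function $B$, $\|(a_j-I)Ba_m\|_*+\|b_jBa_m\|_*=o(1)$.

{\rm(ii)} Let $Z$ be the identity or a nonnegative scalar kernel. If $\Phi$ is anticausal and $|\Phi|$ is bounded by the kernel of $\gamma_m^*Z$, then $\|[\Phi g_j]_+\|_*\le o(1)\|Z\|_*$, uniformly in $\Phi$ and $Z$.
\end{mylem}

\begin{proof}
(i) Each of $a_j-I$ and $b_j$ is convolution with a fixed finite measure $\mathsf m$ of total mass zero, dilated by $1/\omega_j$. Subtracting the value of the integrand at zero lag, we see that the kernel in question is bounded by some $\phi(\sigma-s)$ with
\[
\|\phi\|_{L^1}\le\int\Big\{\|B\|_\infty\big\|\mathsf a_m(\cdot-r\omega_m/\omega_j)-\mathsf a_m\big\|_{L^1(\R)}+\operatorname{osc}_B(r/\omega_j)\Big\}|\mathsf m|(dr).
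\]
Here $\operatorname{osc}_B$ is the modulus of continuity of $B$. The integral tends to zero by dominated convergence.

(ii) Put $\ell=(\omega_j\omega_m)^{-1/2}$. Let $\Phi'$ be the part of $\Phi$ within distance $\ell$ of the diagonal. If $Z\le\phi+\psi$, then
\[
\|\gamma_m(-\,\cdot)*\phi\|_{L^2}\le C\sqrt{\omega_m}\|\phi\|_{L^1},\qquad(\gamma_m^*\psi)(\sigma,s)\le C\sqrt{\omega_m}\|\psi(\cdot,s)\|_{L^2}.
\]
Hence $\|\Phi'\|_*\le C\sqrt{\ell\omega_m}\|Z\|_*$, and the same bound holds for $Z=I$. The kernel $[(\Phi-\Phi')g_j]_+(\sigma,s)$ involves $g_j(r,s)$ only for $r>\sigma+\ell>s+\ell$. Its norm is therefore at most $C\|Z\|_*\int_{\ell\omega_j}^\infty\gamma$. Since $\ell\omega_m\to0$ and $\ell\omega_j\to\infty$, the claim follows.
\end{proof}

With $Y=\operatorname{diag}(Y_i)$ and $g=\operatorname{diag}(g_i)$, define
\[
X^0=\big(I+(\Lambda-I)a\big)Y,\qquad\mathcal H_i^0=b^*E_ib+a^*\bar R_ia .
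\]
The operator $X^0$ is our approximation of the response to a deviation. Faster players react as in the static Stackelberg game, and slower players do not react. Since $(\Lambda-I)a$ is strictly block triangular, $\|X^0\|_*+\|(X^0)^{-1}\|_*\le C$. Lemma \ref{scales}(i) gives
\begin{equation}\label{aX}
\|aX^0-\Lambda g\|_*+\|bX^0-bY\|_*=o(1).
\end{equation}
By Lemma \ref{factor}, it follows that
\begin{equation}\label{U}
\|X^{0*}\mathcal H_i^0X^0-U^i\|_*=o(1),\qquad
U^i_{lj}=\begin{cases}I,&l=j=i,\\ g_l^*\Lambda_l^\top\bar R_i\Lambda_jg_j,&\text{otherwise.}\end{cases}
\end{equation}
From \eqref{Lambda} and Lemma \ref{scales}(ii),
\begin{equation}\label{Uprop}
U^i_{ij}=0\quad(j>i),\qquad\|[U^i_{lj}]_+\|_*=o(1)\quad(l>j),\qquad\|[E_iU^i]_+\|_*=o(1).
\end{equation}

The next lemma controls the linearized equilibrium condition. It requires no smallness of the interaction between the players.

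\begin{mylem}\label{linear}
For all sufficiently small $\ep$ and every causal kernel $\Delta$,
\[
\|\Delta\|_*\le C\sum_i\big\|[E_i(U^i\Delta+\Delta^*U^i)]_+\big\|_* .
\]
\end{mylem}

\begin{proof}
Since $\Delta^*$ is anticausal, $[\Delta^*U^i]_+=[\Delta^*[U^i]_+]_+$. By \eqref{Uprop}, the $(i,j)$ block of the $i$th expression on the right equals $\Delta_{ij}+(\mathcal L\Delta)_{ij}$, up to $o(1)\|\Delta\|_*$, where
\[
(\mathcal L\Delta)_{ij}=\sum_{l<i}[U^i_{il}\Delta_{lj}]_++\sum_{l\ne i,\ l\le j}[(\Delta_{li})^*U^i_{lj}]_+ .
\]
The map $\mathcal L$ is uniformly bounded for $\|\cdot\|_*$. It suffices to show that $\mathcal L^n=o(1)$ for $n=N(2N+1)$, because $I+\mathcal L$ then has a uniformly bounded inverse.

Expand $\mathcal L^n$ into finitely many chains of steps between blocks. There are two kinds of step:
\[
\text{A}:\ (l,j)\to(i,j),\quad l<i;\qquad\qquad\text{B}:\ (l,i)\to(i,j),\quad l\ne i,\ l\le j .
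\]
At most $N-1$ A-steps can occur in a row, so every chain has at least $2N+1$ B-steps.

Three successive B-steps cannot all end in the same column $j$. Indeed, A-steps preserve the column, so the second would end at $(j,j)$. The third would then start at some $(l,j)$ with $l\ge j$, whereas it requires $l\ne j$ and $l\le j$. Consequently the final columns of the B-steps cannot be nondecreasing. Some B-step ends in a column $m$, and the next one ends in a column $j<m$.

The output of the first of these two steps is bounded by the kernel of $Z\gamma_m$, for some $Z\ge0$ with $\|Z\|_*\le C\|\Delta\|_*$. The intervening A-steps multiply on the left and truncate, so they preserve this property. The second B-step takes the adjoint and produces $[\Phi g_j]_+$, with $\Phi$ as in Lemma \ref{scales}(ii). Each chain is therefore $o(1)$.
\end{proof}

\subsection*{A priori estimates}

For $d\in L^2(t,T;\R^k)$, let $Xd$ be the normalized control with $x=0$, zero history on $(0,t)$, and deviations $e^i=d^i/\sqrt{\ep_i}$. Then $X-I$ is a bounded causal kernel. Its versions for different $t$ are restrictions of one another. Write $X=X^0(I+\Delta)$ and set
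\begin{gather*}
\delta(t)=\|\Delta\|_*\ \text{on }(t,T),\qquad\pi(t)=\max_i\sup_{\sigma\ge t}\|P_i(\sigma)-\bar P_i(\sigma)\|,\qquad\rho(t)=\max_i\sup_{\sigma\ge t}\|p_i(\sigma)\|,\\
\mu=\delta+\pi+\rho,\qquad\nu(t)=\Big(\int_t^T\mu(\sigma)^2d\sigma\Big)^{1/2}.
\end{gather*}
For fixed $\ep$ these functions are continuous, nonincreasing, and zero at $T$. For $\delta$, continuity follows from $\|Z\|_*\le\lambda\|Z\|_{L^2}$.

\begin{mylem}\label{apriori}
Let (H1)--(H3) hold. For a suitable $\lambda$ and all sufficiently small $\ep$, the following hold on the whole maximal interval of existence.

{\rm(i)} $\mu(t)=o(1)$.

{\rm(ii)} If $z$ is a continuation from $t$, and $z^0$ has the same $x$ and the same history on $(0,t)$, then
\begin{equation}\label{key}
\|z-z^0\|\le C\max_i\sup_{\|d\|\le1}\big|\J_i^t\big(z^0,(0,XE_id)\big)\big| .
\end{equation}

{\rm(iii)} The continuation $z^x=(x,w^x)$ with zero history satisfies $\|w^x-\one_{(t,T)}\Theta(\cdot)x\|\le o(1)|x|$.
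\end{mylem}

\begin{proof}
In Steps 1--4 we assume $\mu(t)\le\eta$, where $\eta\le1$ is small. The forms $\J_i^t$ are then uniformly bounded on $\HH\times L^2(0,T)$.

\emph{Step 1: proof of \eqref{key}.} Let $\mathcal H_i$ be the self-adjoint operator of the form $w\mapsto\J_i^t[(0,w)]$ on $L^2(t,T)$. By \eqref{frozen} and \eqref{norm}, $\mathcal H_i-\mathcal H_i^0$ has three parts:
\begin{itemize}
\item $a^*(R_i(\cdot,P_i)-\bar R_i)a$;
\item the terms containing $p_i$, whose Hilbert--Schmidt norm is at most $C\nu$;
\item $\tilde b^*E_i\tilde b-b^*E_ib$.
\end{itemize}
Hence
\begin{equation}\label{dH}
\|\mathcal H_i-\mathcal H_i^0\|_*\le C(\pi+\lambda\nu)+o(1),\qquad\|\mathcal H_i-\mathcal H_i^0\|\le C\eta+o(1).
\end{equation}
Put $\mathcal Y=\sum_iE_iX^*\mathcal H_i$. By \eqref{U}, $\|\mathcal YX^0-\sum_iE_iU^i\|\le C\eta+o(1)$. The operator $\sum_iE_iU^i$ is uniformly bounded and block lower triangular with identity diagonal. So $\|\mathcal Y^{-1}\|\le C$ if $\eta$ and $\ep$ are small.

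Lemma \ref{foc} says that $\J_i^t(z,(0,XE_id))=0$. Applying $\mathcal Y$ to the control part of $z-z^0$ gives \eqref{key}. In particular, $\|z\|\le C\|z^0\|$.

\emph{Step 2: the response.} If $d$ is supported in $(t,t')$, then $(0,Xd)$ is a continuation from $t'$. If $d'$ is supported in $(t',T)$, causality and Lemma \ref{foc} give
\[
\la\mathcal H_iXd,XE_id'\ra=\J_i^{t'}\big((0,Xd),(0,XE_id')\big)=0.
\]
Since $t'$ is arbitrary, we obtain the factorization identities
\[
[E_iX^*\mathcal H_iX]_+=0,\qquad i=1,\dots,N.
\]
Insert $X=X^0(I+\Delta)$ and use \eqref{U}, \eqref{Uprop}, \eqref{dH} and Lemma \ref{linear}. This gives
\begin{equation}\label{e1}
\delta\le C(\pi+\lambda\nu+\delta^2)+o(1).
\end{equation}

\emph{Step 3: the values.} Let $|x|\le1$, $\bar w=\one_{(t,T)}\Theta x$ and $z^0=(x,\bar w)$. Put
\[
f_i=\one_{(t,T)}(\bar R_i\Theta+\bar S_i)x .
\]
As $t$ and $x$ vary, the functions $\bar w$ form a relatively compact subset of $L^2(0,T)$, by the Arzel\`a--Ascoli theorem. So \eqref{strong} gives $\|a\bar w-\bar w\|+\|\tilde b\bar w\|=o(1)$ uniformly. Moreover $|a\bar w|\le C$ pointwise. Replacing $P_i$ by $\bar P_i$ and dropping $p_i$ in \eqref{frozen} therefore costs only $O(\nu)$, by the Cauchy--Schwarz inequality. Using \eqref{limit}, we get for all $w'\in L^2(0,T)$
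\begin{align}
\J_i^t\big(z^0,(0,w')\big)&=\la f_i,aw'\ra+\big(O(\nu)+o(1)\big)\|w'\|,\label{lin}\\
\J_i^t[z^0]&=\la\bar P_i(t)x,x\ra+O(\nu)+o(1).\label{quad}
\end{align}

Take $w'=XE_id$ with $\|d\|\le1$. By \eqref{Theta}, $\Lambda_i^\top f_i=0$, so \eqref{aX} gives $\la f_i,aX^0E_id\ra=o(1)$. The remaining term $\la f_i,aX^0\Delta E_id\ra$ is at most $\|\Delta^*f\|$ in absolute value, where $f=X^{0*}a^*f_i$. The kernel bounds for $a$ and $Y$ show that $|f|\le C$ pointwise.

On $(t,(t+\lambda^{-2})\wedge T)$, the $L^2$ norm of $\Delta^*f$ is at most $C\delta(t)/\lambda$, by the definition of $\|\cdot\|_*$. On $(t+\lambda^{-2},T)$, if this interval is not empty, $\Delta^*f$ depends only on the restriction of $\Delta$ to it. Its norm there is at most $C\delta(t+\lambda^{-2})\le C\lambda\nu(t)$, since $\delta$ is nonincreasing. Thus \eqref{key} yields
\begin{equation}\label{wx}
\|w^x-\bar w\|\le C(\delta/\lambda+\lambda\nu)+o(1).
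\end{equation}
Now $\la P_i(t)x,x\ra=\J_i^t[z^x]$ by Lemma \ref{foc}. The same estimates hold at all later times, so \eqref{quad}, \eqref{wx} and monotonicity give
\begin{equation}\label{e2}
\pi\le C(\delta/\lambda+\lambda\nu)+o(1).
\end{equation}

\emph{Step 4: the influence of the past.} Let $z^h=(0,w^h)$ be the continuation of a normalized history of norm at most one. Then $\|w^h\|\le C$ by Step 1. Polarization in Lemma \ref{foc}, together with \eqref{lin} and \eqref{wx}, gives
\[
\la p_i(t)w^h,x\ra=\J_i^t(z^x,z^h)=\la f_i,aw^h\ra+O(\delta+\lambda\nu)+o(1).
\]
Since $M$ is invertible, $f_i=\sum_j\bar R_j\Lambda_j\varphi_j$, where the $\varphi_j$ are supported in $(t,T)$ and range over a relatively compact subset of $L^2$. Let $d$ have $j$th block $Y_j^{-1}\varphi_j$ and all other blocks zero. By \eqref{aX} and \eqref{strong},
\[
aX^0d=\Lambda_j\varphi_j+o(1),\qquad\tilde bX^0d=o(1).
\]
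Lemma \ref{foc} for player $j$ now gives
\[
0=\J_j^t\big(z^h,(0,Xd)\big)=\la\bar R_j\Lambda_j\varphi_j,aw^h\ra+O(\delta+\pi+\nu)+o(1).
\]
Summing over $j$, we conclude that
\begin{equation}\label{e3}
\rho\le C(\delta+\pi+\lambda\nu)+o(1).
\end{equation}

\emph{Step 5: conclusion.} Let $C_1\ge1$ be a common constant in \eqref{e1}, \eqref{e2} and \eqref{e3}. It does not depend on $\lambda$ and remains valid when $\eta$ decreases. Choose $\lambda=4C_1^2$ and $\eta\le1/(4C_1)$. Substituting \eqref{e2} into \eqref{e1}, we can absorb the terms in $\delta$. Hence $\mu\le C_2\nu+o(1)$ wherever $\mu\le\eta$.

Gronwall's inequality for $\mu^2$ gives $\mu=o(1)$ there. For small $\ep$, therefore, $\mu(t)\le\eta$ implies $\mu(t)\le\eta/2$. As $\mu$ is continuous and $\mu(T)=0$, it never reaches $\eta$. This proves (i) and (ii), and (iii) follows from \eqref{wx}.
\end{proof}

\subsection*{The main theorem}

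\begin{mythm}\label{main}
Let (H1)--(H3) hold. For all sufficiently small $\ep$ in the sequence, the game \eqref{state}--\eqref{cost} has exactly one equilibrium in linear feedbacks on $[0,T]$, and $P_i\to\bar P_i$ uniformly.

Fix any initial triple $(\tau,\xi,h)$. Let $(x,u,v)$ be the equilibrium outcome, and let $\bar x$ be the feedback Stackelberg trajectory,
\[
d\bar x=A(\bar x,\Theta\bar x)\,dt+D(\bar x,\Theta\bar x)\,dW,\qquad\bar x(\tau)=\xi .
\]
Then $J_i\to\la\bar P_i(\tau)\xi,\xi\ra$ for every $i$, and
\begin{equation}\label{conv}
\E\sup_{[\tau,T]}|x-\bar x|^2+\E\int_\tau^T\Big(|v-\Theta\bar x|^2+\sum_i\ep_i|u^i|^2\Big)dt\longrightarrow0 .
\end{equation}
\end{mythm}

\begin{proof}
\emph{Existence.} We show that the maximal solution $\Pi$ is bounded. Put
\[
\varpi(t)=\max_i\sup_{0\le s\le t}\|\Pi_i(t,\circ,s)\| .
\]
Let $t>0$. Take $u^0\in L^2(0,t)$ with $\|u^0\|_{L^1}\le1$, extend it by zero, and let $z^0$ correspond to $(0,u^0)$. Its effort vanishes on $(t,T)$, and its memory has $L^2$ norm at most $\sup_s\|\kappa(\cdot,s)\|_{L^2(s,T)}\le C$. For every $z'=(x',w')$ with zero history, \eqref{frozen} therefore gives
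\[
|\J_i^t(z^0,z')|\le C\big(1+\|\varpi\|_{L^2(t,T)}\big)\|z'\| .
\]
By \eqref{key}, the continuation $z$ of this history satisfies $\|z-z^0\|\le C(1+\|\varpi\|_{L^2(t,T)})$. Since $\la p_i(t)u^0,x\ra=\J_i^t(z^x,z)$, taking suprema over $u^0$ and $|x|\le1$ gives
\[
\varpi(t)\le C\big(1+\|\varpi\|_{L^2(t,T)}\big).
\]
So $\varpi\le C$ by Gronwall's inequality. It follows that $|V_i(t;z)|=|\J_i^t[z]|\le C$ for all such $u^0$. By polarization and continuity, $|\Pi_i(t,s,r)|\le C$ for $s,r\in[0,t]$. The operators $P_i$ are bounded by Lemma \ref{apriori}(i). Thus $\Pi$ exists on $[0,T]$, Theorem \ref{riccati} gives the unique equilibrium, and $P_i\to\bar P_i$ uniformly.

\emph{The effect of the history.} Extend $h$ by zero, and let $w^\ep$ be its normalized control. Then $aw^\ep=Kh$ and $bw^\ep\to0$. Applying \eqref{coercive} to $w^\ep-Kh$ shows that $w^\ep\to Kh$. Hence $w^0=\one_{(0,\tau)}w^\ep$ converges strongly to a function supported in $(0,\tau)$, and both $aw^0$ and $\tilde bw^0$ tend to zero in $L^2(\tau,T)$. As $\rho=o(1)$, the functionals $\J_i^\tau((0,w^0),\cdot)$ tend to zero in norm. By \eqref{key}, the continuation $(0,w^h)$ of $h$ satisfies
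\begin{equation}\label{hist}
\|aw^h\|_{L^2(\tau,T)}+\|\tilde bw^h\|_{L^2(\tau,T)}\to0 .
\end{equation}

\emph{Convergence of the outcome.} Given a path $x(\cdot)\in L^2(\tau,T;\HH)$, solve $u=Fz$ with zero history and put $\mathcal Rx=(aw-\Theta x,\tilde bw)$. This is a bounded linear map into $L^2(\tau,T)^2$. For the path $\one_{(s,T)}x'$ the solution is the continuation from $s$ with zero history. So Lemma \ref{apriori}(iii) gives $\|\mathcal R(\one_{(s,T)}x')\|\le o(1)|x'|$, uniformly in $s$.

The equilibrium state satisfies, in $L^2(\tau,T;\HH)$,
\[
x(\cdot)=\one_{(\tau,T)}\xi+\int_\tau^T\one_{(s,T)}(\cdot)\,dx(s).
\]
Apply $\mathcal R$, use It\^o's isometry, and add the contribution \eqref{hist}. With norms in $L^2(\tau,T)$, we get
\[
\E\|v-\Theta x\|^2+\sum_i\ep_i\E\|u^i\|^2\le o(1)\big(1+|\xi|^2+\E\|y\|^2\big).
\]
The standard estimates for linear stochastic equations give
\[
\E\|y\|^2\le C\big(|\xi|^2+\E\|v-\Theta x\|^2\big),\qquad\E\sup|x-\bar x|^2\le C\,\E\|v-\Theta x\|^2 .
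\]
These three inequalities prove \eqref{conv}, and the convergence of the costs follows.
\end{proof}

We next show that (H2) cannot be avoided under the standard conditions
\begin{equation}\label{standard}
G_i\ge0,\qquad\la L_i(t)y,y\ra\ge c|v^i|^2\quad\text{for all }t,\ y=(x,v)\text{ and some }c>0 .
\end{equation}

\begin{mythm}\label{converse}
Let (H1), (H3) and \eqref{standard} hold. Then (H2) holds if and only if, for all sufficiently small $\ep$ in the sequence, an equilibrium exists and its value operators $P_i(t)$ are bounded uniformly in $t$ and $\ep$.
\end{mythm}

\begin{proof}
One direction is Theorem \ref{main}. For the other, note that $P_i\ge0$ implies $R_i\ge cE_i$. So every nonnegative $(P_1,\dots,P_N)$ is regular, with $\Xi_i\ge cI$, and $\Theta$ is bounded on bounded sets of such points.

Let $\bar P$ be the maximal regular solution of \eqref{limit}, and let $\tau_*$ be the left endpoint of its interval. Each $\bar P_i$ is nonnegative, since it represents a cost. For $\tau>\tau_*$, apply Theorem \ref{main} to the game on $[\tau,T]$ with zero earlier history. Its Riccati solution is the restriction of $\Pi$, so $\bar P$ inherits the uniform bound on $P$. Thus $\bar P$ is bounded and Lipschitz on $(\tau_*,T]$. Its limit at $\tau_*$ is nonnegative and hence regular. By maximality, $\bar P$ is a regular solution on $[0,T]$.
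\end{proof}

\begin{Remark}
Under \eqref{standard}, (H2) holds on every sufficiently short terminal interval. By \cite[Theorems 4.1 and 4.2]{LMW}, it holds on every horizon in the following case: there are two players, the state and controls are scalar, each running cost is a weighted sum of $x^2$ and $(v^i)^2$ satisfying \eqref{standard}, and the follower's coefficient in the diffusion is either identically zero or bounded away from zero.
\end{Remark}

When the leader can commit, as in \cite{LS}, the kernels have no such effect.

\begin{myprop}\label{open}
Let $N=2$ and $\tau=0$, let (H1) and \eqref{standard} hold, and designate either player as the leader. As $\ep_1,\ep_2\to0$, the memories of the open-loop Stackelberg solution converge in $L^2_{\mathcal F}$ to the open-loop Stackelberg solution of the game with controls $v^1,v^2$ and no effort cost.
\end{myprop}

\begin{proof}
By \eqref{norm} and \eqref{strong}, $K_i$ has dense range in $L^2_{\mathcal F}$. Suppose that self-adjoint operators $\mathcal M_\ep\ge cI$ are uniformly bounded and converge strongly to $\mathcal M$. Put
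\[
\mathcal T_\ep=K_i(K_i^*\mathcal M_\ep K_i+\ep_i)^{-1}K_i^* .
\]
Then $\mathcal T_\ep f$ is the memory of the minimizer of $\|\mathcal M_\ep^{1/2}(K_iu-\mathcal M_\ep^{-1}f)\|^2+\ep_i\|u\|^2$. The minimum tends to zero by density. So the self-adjoint operators $\mathcal T_\ep$ converge strongly to $\mathcal M^{-1}$.

Apply this to the follower's Hessian in the follower's own memory. The affine response converges strongly, and so does the adjoint of its linear part. Hence the leader's reduced Hessian, which is at least $cI$, converges strongly, and the linear term of the leader's cost converges in norm. A second application proves the claim.
\end{proof}

\section{An application to a cooperative advertising problem}

Two firms advertise a common brand. Let $x$ be the deviation of the brand image from its target, $u^i$ the advertising effort of firm $i$, and $v^i=\mathscr I^{\alpha_i}u^i$ the exposure created by all its past advertising. The effect of exposure is uncertain:
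\[
dx=(v^1+v^2)(dt+dW),\qquad J_i=\E\Big\{\int_0^T\big[(v^i)^2+c_i\epsilon(u^i)^2\big]dt+x(T)^2\Big\}.
\]
These coefficients violate (A1) of \cite{LS}. Suppose that $1/2<\alpha_1<\alpha_2$ and $c_1,c_2>0$. Here
\[
H_i=(v^i)^2+P_i(x+v^1+v^2)^2-P_ix^2 .
\]
With $\Upsilon=(1+\bar P_1)^2+\bar P_2$, backward induction gives
\begin{equation}\label{exfeedback}
v^1=-\frac{\bar P_1(1+\bar P_1)}{\Upsilon}\,x,\qquad v^2=-\frac{\bar P_2}{\Upsilon}\,x ,
\end{equation}
and \eqref{limit} becomes
\[
\dot{\bar P}_1=\bar P_1\Big(1-\frac{(1+\bar P_1)^3}{\Upsilon^2}\Big),\qquad\dot{\bar P}_2=\bar P_2\Big(1-\frac1\Upsilon\Big),\qquad\bar P_1(T)=\bar P_2(T)=1 .
\]
Both brackets lie in $[0,1]$, so $e^{-T}\le\bar P_i\le1$ and (H2) holds for every $T$. By Theorem \ref{main}, the equilibrium exposures converge to \eqref{exfeedback} as $\epsilon\to0$.

Furthermore,
\[
\frac d{dt}\log\frac{\bar P_2}{\bar P_1}=\frac{\bar P_1(1+\bar P_1)^2-\bar P_2}{\Upsilon^2}>0\qquad\text{whenever }\bar P_2\le\bar P_1 .
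\]
Hence $\bar P_2(t)<\bar P_1(t)$ for all $t<T$. The firm with the smoother memory has the lower limiting cost, and the gap does not depend on $\alpha_2-\alpha_1$, $c_1$ or $c_2$. As $t\uparrow T$, the gains in \eqref{exfeedback} tend to $-2/5$ and $-1/5$, so the follower supplies twice the leader's exposure. Under simultaneous play without memory, both gains would tend to $-1/3$.

Reversing the inequality between $\alpha_1$ and $\alpha_2$ exchanges the roles. If $\alpha_1=\alpha_2$ and $c_1=c_2$, uniqueness in Theorem \ref{riccati} forces any equilibrium to be symmetric. For $x(0)\ne0$ its costs cannot converge to those of either hierarchy. Thus the separation of speeds in (H3) cannot be dropped.

\section{Concluding remarks}

When controls act only through elephant memory, a leader-follower structure need not be postulated. Under (H1)--(H3), it is the limit of the unique linear subgame-perfect equilibrium of a simultaneous game. For comparable effort costs, the ranking is decided by the order of each kernel at zero lag, and the rest of the kernel disappears in the limit. The limiting memories are the state feedback $v=\Theta x$, determined by the $N$ Riccati equations \eqref{limit}.

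Three questions remain open here. We have not identified the limit for players of comparable speeds. Orders $\alpha_i\le1/2$ need a different treatment, since the memory is then not a continuous functional of the $L^2$ history. Finally, although the players may deviate by arbitrary square-integrable adapted controls, uniqueness has been proved only among linear feedbacks.

\end{document}
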